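# Statistical Inference for High-Dimensional Linear Models with Arbitrary Stationary Errors: Dimension Thresholds under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear model with $n$ observations and $p<n$ unrestricted coefficients. We study confidence sets for one coefficient that have finite-sample coverage, given the design, under every stationary error process. We ask how short such a set can be when the errors happen to be Gaussian white noise. For designs with i.i.d. centered Gaussian rows, outside a set of designs of vanishing probability, there are three regimes. The length of Student's interval is asymptotically attainable if and only if $n-p=n^{1-o(1)}$. If $n-p\asymp n^\gamma$ with $1/2<\gamma<1$, the optimal expected length is larger by a bounded factor that stays away from one. If $0<\gamma<1/2$, the factor has order $\sqrt{\log n}$. For a balanced design with a flat spectrum, we determine the exact limit for all $\gamma\in(1/2,1)$ other than the points $1-1/(2k)$. It is a step function with infinitely many jumps, and its values solve Chebyshev moment problems.

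*Key words and phrases:* Autocorrelation-robust inference, honest confidence set, many covariates, moment problem, phase transition.

## 1. Introduction

Confidence intervals in time series regression must account for the serial dependence of errors that are never observed. Liu et al. (in press) address this in high dimensions. They borrow information from auxiliary series, debias the resulting estimator, and estimate its variance by banding the residual autocovariances, as in Yuan and Guo (2022). Their argument uses two kinds of assumptions. Sparsity and similarity of the sources make the residuals close to the errors, and short memory makes distant lags negligible. This raises a more basic question. With neither kind of assumption, how many coefficients can be fitted before the residuals no longer say enough about the dependence?

The available results leave a wide gap. Standard autocorrelation-robust tests can have size one (Preinerstorfer and Pötscher, 2016). The time-shift test of Harris (2020) needs only stationarity, but it has no nuisance coefficients and gives up a factor of two in level. With nuisance coefficients, the closest finite-sample results assume exchangeable errors. Lei and Bickel (2021) require roughly $p\le\alpha n$ at level $\alpha$, and Wen et al. (2025) reach $p<n/2$; see also Guan (2024). For independent heteroskedastic errors, Cattaneo et al. (2018) allow $p$ proportional to $n$. In that setting, Dobriban and Su (2018) note that a classical unbiased variance estimator needs $n-p$ to be at least of order $\sqrt n$.

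This paper answers the question for Gaussian designs. Write $d=n-p$ for the residual degrees of freedom. There are three contributions.

First, when $d=n^{1-o(1)}$, and in particular when $p/n$ tends to any limit below one, coverage under all stationary errors costs nothing in asymptotic length at Gaussian white noise. Coverage requires no moment, mixing or ergodicity condition, and the error class contains all exchangeable errors. It holds for designs outside a set of vanishing probability, whereas the permutation tests above apply to every design in their range.

Second, this range is sharp. A loss is unavoidable as soon as $d\le n^\gamma$ for some $\gamma<1$, and the loss diverges when $d=o(\sqrt n)$.

Third, we identify the mechanism. The residuals reveal the $2k$th moment of the estimation error when $d$ is polynomially larger than $n^{1-1/(2k)}$, and a stationary process can hide that moment when $d$ is polynomially smaller. The optimal length is therefore governed by a moment problem. We obtain its exact value for a balanced design, and its value within a factor $\sqrt\pi/2$ for the Gaussian design.

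Several tools come from earlier work. Counting rejections over time shifts is the idea of Harris (2020). Our uniform bounds use decoupling and Fourier coverings in the spirit of Krahmer et al. (2014). The two-copy analysis of random projections goes back to Diaconis and Freedman (1984); see also Reeves (2017). Hiding a non-Gaussian component by matching moments appears in Diakonikolas et al. (2017).

Section 2 gives the model and the procedure, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\circ$ for the entrywise product. The symbol $\zeta$ denotes a standard normal variable or vector. The level $\alpha\in(0,1)$ is fixed, and $z$ is the $1-\alpha/2$ normal quantile. Positive constants $c,C$ may change between lines. Throughout, $a\lesssim b$ means $a\le C(\log n)^Cb$.

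## 2. Methodology

### 2.1 Model and criterion

Let
$$y=X\beta+\epsilon,\qquad X=(x,Z)\in\mathbb R^{n\times p},\qquad \operatorname{rank}X=p<n .$$
The parameter of interest is $\beta_1$, the coefficient of $x$. Let $q$ be the unit vector along the projection of $x$ orthogonal to the columns of $Z$, and put $s=\{(X^\top X)^{-1}\}_{11}^{1/2}$. The least squares estimator equals $\beta_1+s\,q^\top\epsilon$. The residual space $\mathcal R$ is the orthogonal complement of the columns of $X$. It has dimension $d$.

A possibly randomized confidence set is described by the probability $\chi(y,b)$ that it contains $b$. Call it *honest at $X$* if
$$\mathbb E\chi(X\beta+\epsilon,\beta_1)\ge1-\alpha$$
for every $\beta\in\mathbb R^p$ and every strictly stationary process $(\epsilon_i)_{i\in\mathbb Z}$. Here $X$ is fixed, so the error law may depend on it. The optimal expected length at white noise, in standard errors, is
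$$\mathcal L(X)=\inf_{\chi\text{ honest at }X}\ \sup_\beta\ s^{-1}\,\mathbb E\int\chi(X\beta+\zeta,b)\,db .$$
For Student's interval, the corresponding length tends to $2z$ as $d\to\infty$. We consider two ways of generating the design.

**Condition 1 (Gaussian design).** The rows of $X$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix.

**Condition 2 (Balanced design).** The discrete Fourier coefficients of $x$ have a common nonzero modulus. Their phases are independent and uniform, subject to $x$ being real. The matrix $Z$ is an independent standard Gaussian matrix whose columns have been projected orthogonally to $x$.

The covariate in Condition 2 is the random-phase multisine used in system identification.

### 2.2 A moment problem

For $k\ge1$, put $\gamma_k=1-1/(2k)$ and
$$L_k=\inf\Big\{\int(1-Q(\tau))_+\,d\tau:\ Q\ge0\text{ an even polynomial},\ \deg Q\le2k,\ \mathbb EQ(\zeta)\le\alpha\Big\}.$$
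To interpret this, reject with probability $\min\{1,Q(\tau)\}$ when a statistic equals $\tau$. The test has level $\alpha$ whenever the first $2k$ moments of the statistic are Gaussian. Inverting it gives expected length $\int(1-Q)_+$.

Lemma 2 shows that $L_k>2z$ and $L_k\downarrow2z$. For $\alpha\le1/3$ it gives $L_1=4/(3\sqrt\alpha)$, the length of a randomized Chebyshev interval (cf. Ramdas and Manole, 2023).

The lower bound uses a smoothed version. Let $\mathcal M_k$ be the class of symmetric sub-Gaussian laws whose first $2k$ moments are standard normal. For $0<\varrho<1$, let $\mathcal N_{k,\varrho}$ consist of the laws of $\varrho\xi+\sqrt{1-\varrho^2}\,\zeta$, where $\xi$ has a law in $\mathcal M_k$ and is independent of $\zeta$. Define
$$L_k(\varrho)=\inf\Big\{\int\chi(\tau)\,d\tau:\ 0\le\chi\le1,\ \int\chi\,d\mu\ge1-\alpha\text{ for all }\mu\in\mathcal N_{k,\varrho}\Big\}.$$

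### 2.3 The confidence set

Under stationarity, time shifts of the contrast $q^\top\epsilon$ have the same law. We call them placebos. They cannot be computed, because a shift of $q$ is not orthogonal to $Z$. Algorithm 1 instead estimates their empirical moments.

> **Algorithm 1: Placebo moment confidence set**
>
> **Input:** $(X,y)$; an integer $k\ge1$; an exponent $\gamma'\in(\gamma_k,1)$; a nonconstant even polynomial $Q(\tau)=\sum_aQ_a\tau^a\ge0$ of degree at most $2k$; a number $\alpha'$ with $\mathbb EQ(\zeta)<\alpha'<\alpha$.
>
> 1. Draw a standard Gaussian $n\times d$ matrix $G^0$. Let $T^0$ be the triangular factor, with positive diagonal, in the QR decomposition of $(I-qq^\top)G^0$. Draw a uniform orthonormal basis $R$ of $\mathcal R$, and put $\mathbf G=qq^\top G^0+RT^0$.
> 2. Put $D=\lfloor n^{\gamma'}\rfloor$. Take disjoint groups $G_1,\dots,G_{2k}$ of $D$ columns of $\mathbf G$, and set $W_i=G_iG_i^\top/D$.
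> 3. Put $m=\lfloor n/\log^7n\rfloor$. Let $u_0$ be $q$ with its last $m$ entries set to zero. Let $u_j$ be $u_0$ shifted forward by $j$ places, for $0\le j<m$. For $e\in\mathbb R^n$, define
> $$\widehat\sigma^2=e^\top W_1e/n,\qquad \widehat M_a=\frac1m\sum_{j<m}\prod_{i=1}^au_j^\top W_ie,\qquad \widehat M_0=1 .$$
> Define $\widehat M_2^{\,c}$ like $\widehat M_2$, with $u_0$ replaced by the $\lfloor n/2\rfloor$th coordinate vector.
> 4. Say that $e$ *passes* if $\widehat\sigma>0$ and
> $$\widehat M_2^{\,c}\ge\widehat\sigma^2/2,\qquad \max_j|u_j^\top W_1e|\le\widehat\sigma\sqrt{n/D}\,\log n,\qquad \sum_aQ_a\widehat M_a/\widehat\sigma^a\le\alpha' .$$
> 5. If $|q^\top e|>\widehat\sigma\log n$, set $\phi(e)=1$. Otherwise, set $\phi(e)=\min\{1,Q(q^\top e/\widehat\sigma)\}$ if $e$ passes, and $\phi(e)=0$ if it does not.
>
> **Output:** the set with $\chi(y,b)=1-\phi(y-bx)$.

Since $q^\top Z=0$ and $\mathbf G^\top Z=0$, the nuisance coefficients drop out.

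Averaged over $\mathbf G$ and the residual space, each factor $u_j^\top W_ie$ is unbiased for the placebo $u_j^\top e$. Its variance has order $n/D$ when $|e|^2\asymp n$. Hence $\widehat M_{2k}$ has variance about $(n/D)^{2k}/n$, which explains the exponent $\gamma_k$. The main difficulty is to make this accuracy uniform over error sequences chosen after the design.

## 3. Theoretical results

### 3.1 Dimension thresholds

**Theorem 1.** *Assume Condition 1.*

*(i) $\mathcal L(X)\to2z$ in probability if and only if $\log d/\log n\to1$.*

*(ii) If $\log d/\log n\to\gamma\in(\gamma_k,\gamma_{k+1})$, then, for a constant $c_k>0$ depending only on $k$ and $\alpha$,*
$$\max\{(\sqrt\pi/2)L_k,\ 2z+c_k\}-o_{\mathbb P}(1)\le\mathcal L(X)\le L_k+o_{\mathbb P}(1).$$

*(iii) If $\log d/\log n\to\gamma\in(0,1/2)$, then $c\sqrt{\log n}\le\mathcal L(X)\le C\sqrt{\log n}$ with probability tending to one.*

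For example, take $\alpha=0.05$ and $1/2<\gamma<3/4$. The best honest set is then between 1.34 and 1.53 times as long as Student's interval.

**Theorem 2.** *Assume Condition 2. Part (i) of Theorem 1 holds. If $\log d/\log n\to\gamma\in(\gamma_k,\gamma_{k+1})$, then*
$$\mathcal L(X)\to L_k\quad\text{in probability}.$$
*The limit takes infinitely many values as $\gamma$ ranges over these intervals.*

### 3.2 Upper and lower bounds

Theorems 1 and 2 follow from the next two results.

**Theorem 3.** *Assume Condition 1 or 2, and let $d\ge n^\gamma$.*

*(i) Suppose $\gamma_k<\gamma'<\gamma$. With probability tending to one over $(X,\mathbf G)$, the set in Algorithm 1 is honest at $X$. Under any fixed centered stationary Gaussian error process with unit variance and absolutely summable autocovariances, its expected length given $(X,\mathbf G)$ is at most*
$$s\Big\{\int(1-Q)_++o_{\mathbb P}(1)\Big\}.$$
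*Consequently, $\mathcal L(X)\le L_k+o_{\mathbb P}(1)$.*

*(ii) For every $\gamma>0$, $\mathcal L(X)\le C\sqrt{\log n}$ with probability tending to one.*

Put $\varrho_0=\sqrt\pi/2$ under Condition 1, and $\varrho_0=1$ under Condition 2.

**Theorem 4.** *(i) Assume Condition 1 or 2, and let $d\le n^\gamma$ with $\gamma<\gamma_{k+1}$. Then $\mathcal L(X)\ge L_k(\varrho)-o_{\mathbb P}(1)$ for every $\varrho\in(0,\varrho_0)$.*

*(ii) Assume Condition 1 and $d=o(\sqrt n)$. Then $\mathcal L(X)\ge c\{\log(n/d^2)\}^{1/2}$ with probability tending to one.*

**Remark 1.** The unfavorable errors in Theorem 4(i) are sub-Gaussian, have unit variance, and are uncorrelated at every lag in the sample. Thus even exact knowledge of the error covariance matrix would not remove the loss. The unfavorable errors in Theorem 4(ii) are Gaussian.

**Remark 2.** The lower bounds persist for causal errors of the form used by Liu et al. (in press), if their memory is finite but has no known bound. To see this, start an independent copy of a given stationary process at each success of i.i.d. Bernoulli$(\delta)$ trials. Output the most recently started copy, or zero if there has been no success for $\delta^{-2}$ steps. For fixed $n$, the law of the sample converges in total variation to the given one as $\delta\to0$. Hence coverage for all such processes implies honesty.

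## 4. Conclusion

For Gaussian designs, robustness to all stationary errors is asymptotically free at Gaussian white noise exactly when $n-p=n^{1-o(1)}$. Below that range, the obstacle is first the higher moments of the estimation error and finally its variance. If auxiliary studies supply some nuisance coefficients exactly, the results apply with $p$ equal to the number that remain unknown.

Several questions are left open. The exact constant in Theorem 1(ii) and the limits at $\gamma=\gamma_k$ are not determined. General serially dependent covariates and approximate transfer are not treated. The logarithmic factors in Algorithm 1 were chosen for the proofs and have not been tuned for practice.

# Supplementary Material

Section S1 collects facts about the designs and the moment problem. Theorem 3 is proved in Section S2, and Theorem 4 in Section S3. Section S4 deduces Theorems 1 and 2.

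## S1 Preliminary lemmas

**Lemma 1.** *Assume Condition 1 or 2.*

*(i) Given $q$, the space $\mathcal R$ is uniform among the $d$-dimensional subspaces of $q^\perp$, and $\mathbf G$ is standard Gaussian.*

*(ii) With probability tending to one, for all intervals $I\subset\{1,\dots,n\}$ and all $\omega$,*
$$\Big|\sum_{j\in I}q_je^{\mathrm i\omega j}\Big|^2\le C|I|\log n/n .\tag{S1.1}$$
*Also, $\sum_jq_jq_{j+l}\to0$ in probability for each fixed $l\ge1$.*

*(iii) There is a real orthogonal circulant matrix $H$, determined by $q$, such that $q^+=H^\top q$ satisfies $q_n^+\to\varrho_0$ and $\max_{j<n}|q_j^+|\to0$ in probability.*

**Proof of Lemma 1:** Given $q$, the law of $\mathcal R$ is invariant under rotations fixing $q$, so it is uniform. Hence $R$ has the law of the orthonormal factor of $(I-qq^\top)G^0$. That factor is independent of $(T^0,q^\top G^0)$. This proves (i).

Under Condition 1, $q=\zeta/|\zeta|$ in law. Under Condition 2, $q$ has Fourier coefficients of modulus one with independent phases. In both cases,
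$$\mathbb P(|q^\top v|>\lambda|v|/\sqrt n)\le2e^{-c\lambda^2}$$
for fixed $v$. A union bound over intervals and over a frequency grid of mesh $n^{-3}$ gives (S1.1). The autocorrelation claim follows from the law of large numbers under Condition 1. Under Condition 2, it follows from (S1.1) and the fact that the cyclic autocorrelations vanish.

Write $\widehat q(\omega)=\sum_jq_je^{\mathrm i\omega j}$. Let $H^\top$ remove the phase of $\widehat q$ at every Fourier frequency. Then
$$q_j^+=n^{-1}\sum_\omega|\widehat q(\omega)|\cos(\omega j).$$
Under Condition 2, this is the indicator of $j=n$. Under Condition 1, the variables $n^{-1/2}|\widehat\zeta(\omega)|$, $0<\omega<\pi$, are i.i.d. and sub-Gaussian with mean $\sqrt\pi/2$. Hoeffding's inequality and a union bound over $j$ give (iii). ∎

**Lemma 2.** *(i) For $0<\varrho<1$, we have $\varrho L_k\le L_k(\varrho)\le L_k$ and $L_k(\varrho)>2z$.*

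*(ii) $L_k\downarrow2z$, and $L_1=4/(3\sqrt\alpha)$ if $\alpha\le1/3$.*

*(iii) If $\lambda<L_k(\varrho)$, there are $\delta>0$ and finitely many laws in $\mathcal N_{k,\varrho}$ with the following property. Every $\chi:\mathbb R\to[0,1]$ with $\int\chi\le\lambda$ satisfies $\int\chi\,d\mu<1-\alpha-\delta$ for one of these laws $\mu$.*

**Proof of Lemma 2:** We use classical moment duality (Isii, 1962). For bounded even measurable $g$,
$$\sup_{\mathcal M_k}\mathbb Eg(\xi)=\min\{\mathbb EQ(\zeta):Q\ge g,\ Q\text{ even},\ \deg Q\le2k\}.\tag{S1.2}$$
Indeed, the supremum is a bounded concave function of the prescribed even moments. The Gaussian moments are an interior point of its domain, so there is a supporting affine function. Evaluating it at the uniform laws on $\{\pm\tau\}$ gives $Q$.

(i) If $Q$ is feasible for $L_k$, then $(1-Q)_+$ is feasible for $L_k(\varrho)$. Conversely, let $\chi$ be feasible for $L_k(\varrho)$. We may take it even. Put
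$$\chi_\varrho(\tau)=\mathbb E\chi(\varrho\tau+\sqrt{1-\varrho^2}\,\zeta).$$
By (S1.2), there is $Q\ge1-\chi_\varrho\ge0$ with $\mathbb EQ(\zeta)\le\alpha$. Therefore $\int\chi=\varrho\int\chi_\varrho\ge\varrho L_k$.

The sets $\{0\le\chi\le1,\ \int\chi\le\lambda\}$ are weak* compact in $L^\infty$, and every law in $\mathcal N_{k,\varrho}$ has a density. Hence $L_k(\varrho)$ is attained. Suppose a feasible $\chi$ has $\int\chi\le2z$. Since $N(0,1)\in\mathcal N_{k,\varrho}$, the Neyman–Pearson lemma forces $\chi=1_{[-z,z]}$ almost everywhere. Then $\mathbb E\{1-\chi_\varrho(\zeta)\}=\alpha$, so $Q=1-\chi_\varrho$. This is impossible, because $1-\chi_\varrho$ is bounded and nonconstant.

(ii) Fix $z'>z$. By the method of moments,
$$\sup_{\mathcal M_k}\mathbb P(|\xi|>z')\to\mathbb P(|\zeta|>z')<\alpha .$$
Thus (S1.2) gives $L_k\le2z'$ for large $k$. For $k=1$, it suffices to consider $Q=a+(\alpha-a)\tau^2$ with $0\le a<\alpha$. The integral is $\frac43(1-a)^{3/2}(\alpha-a)^{-1/2}$, which is smallest at $a=0$ when $\alpha\le1/3$.

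(iii) The open sets $\{\chi:\int\chi\,d\mu<1-\alpha-\delta\}$, indexed by $(\mu,\delta)$, cover the compact set above. Take a finite subcover. ∎

## S2 Proof of Theorem 3

We condition on a vector $q$ satisfying (S1.1). For a real sequence $\epsilon$, write
$$\epsilon^{(t)}=(\epsilon_{t+1},\dots,\epsilon_{t+n})^\top,\qquad E_t=|\epsilon^{(t)}|^2,\qquad 0\le t<n .$$
Split $E_t=E_t^-+E_t^+$, where $E_t^-=\sum_{i=t+1}^n\epsilon_i^2$ is nonincreasing in $t$ and $E_t^+=\sum_{i=n+1}^{n+t}\epsilon_i^2$ is nondecreasing.

**Lemma 3.** *For every real sequence, with $0/0=0$,*
$$\sum_{t<n}(q^\top\epsilon^{(t)})^2/E_t\le C\log n .$$

**Proof of Lemma 3:** Extend $q$ by zeros, and put $T_t^+=\sum_{i>n}q_{i-t}\epsilon_i$. Let $I_l=\{t:2^l\le E_t^+<2^{l+1}\}$. The entries of $\epsilon$ on $n+I_l$ have squared norm at most $2^{l+1}$.

For $t\in I_l$, the sum $T_t^+$ splits into contributions from the sets $n+I_{l'}$ with $l'\le l$. The contribution of $l'$ is a convolution with a segment of $q$ of length at most $|I_l|+|I_{l'}|$. Parseval's identity, (S1.1) and the Cauchy–Schwarz inequality give
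$$\sum_{t\in I_l}\frac{(T_t^+)^2}{E_t^+}\le\frac{C\log n}n\Big(\sum_{l'\le l}2^{(l'-l)/2}\sqrt{|I_l|+|I_{l'}|}\Big)^2\le\frac{C\log n}n\sum_{l'\le l}2^{(l'-l)/2}(|I_l|+|I_{l'}|).$$
The sum over $l$ is at most $C\log n$. The entries with $i\le n$ are handled by reversing time. ∎

For a power of two $\ell\le2n$, let $\mathcal H_\ell$ be the set of $\ell\times n$ matrices with rows $a_t^\top=(v_{t+1},\dots,v_{t+n})$. Here $v$ ranges over sequences with $|v|\le1$ that are supported on $2\ell$ consecutive integers. The next lemma is the main step. It applies to both choices of $u_0$ in Algorithm 1.

**Lemma 4.** *With probability tending to one, the following holds for all $\ell$ and all $A\in\mathcal H_\ell$. For all but $\ell/\log^4n$ rows $a_t$, and all $2\le a\le2k$, the vector $e=\sqrt n\,a_t$ satisfies:*

*(i) $\big|\widehat\sigma^2-|a_t|^2\big|\le n^{-c}$;*

*(ii) if $u_j^\top e=0$ for all $j$, then $|\widehat M_a|\le n^{-c}$;*

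*(iii) if $\ell\ge n$ and $\max_j|u_j^\top W_1e|\le2\sqrt{n/D}\log n$, then $|\widehat M_a-m^{-1}\sum_j(u_j^\top e)^a|\le n^{-c}$.*

*Part (i) holds for any $\gamma'\in(0,1)$.*

**Proof of Lemma 4:** We use four facts. Below, $G$ and $G'$ are independent standard Gaussian $n\times D$ matrices.

- **(F1)** If $F_1,\dots,F_N$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_hF_h\le\max_h\mathbb EF_h+\lambda\sqrt{2\log N}$.
- **(F2)** $\mathbb E\|AG\|\le\|A\|_F+\sqrt D\|A\|$, by Chevet's inequality.
- **(F3)** A centered $n_1\times n_2$ matrix $M$ with jointly Gaussian entries satisfies (Tropp, 2015, Theorem 4.1.1)
$$\mathbb E\|M\|\le\{2\log(n_1+n_2)\max(\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|)\}^{1/2}.$$
- **(F4)** For $\Omega=(GG^\top-DI)/\sqrt D$ and any seminorm $\Phi$, we have $\mathbb E\Phi(\Omega)\le2\mathbb E\Phi(GG'^\top/\sqrt D)$.

For (F4), replace $DI$ by $G'G'^\top$ using Jensen's inequality. Then note that $GG^\top-G'G'^\top$ has the law of $GG'^\top+G'G^\top$.

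Put $U=(u_0,\dots,u_{m-1})$. The Fourier transform of $u_0$ has modulus $\lesssim1$, so $\|U\|\lesssim1$. Also $|u_j|\le1$.

*Step 1: Fourier pieces.* Expand $v$ in the real orthonormal Fourier basis of its supporting segment, and order the coefficients by decreasing size. For $f=1,2,4,\dots,2\ell$, the piece of level $f$ consists of the coefficients of ranks $f$ to $2f-1$. Each of these is at most $f^{-1/2}$ in absolute value.

Round the coefficients toward zero to multiples of $n^{-C}$. On the event $\max_i\|G_i\|\le3\sqrt n$, whose probability tends to one, rounding changes all quantities in the lemma by $O(n^{-1})$ if $C$ is large. We ignore it from now on.

The moduli of the Fourier transforms of the basis vectors sum to at most $C\sqrt\ell\log(2\ell)$, by the usual bound on the Dirichlet kernel. Thus $A$ is a sum of $O(\log n)$ matrices, one from each of certain finite classes $\mathcal A_f$. Their rows have norm at most one, and
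$$\log|\mathcal A_f|\lesssim f,\qquad \max_{A\in\mathcal A_f}\|A\|\lesssim\sqrt{\ell/f}.\tag{S2.1}$$

Let $\Omega_i=\sqrt D(W_i-I)$ and $Y^i(A)=U^\top\Omega_iA^\top$. After (F4) is applied, the entry $Y^i_{jt}$ becomes $b_j^\top r_t$, where
$$b_j=G^\top u_j/\sqrt D,\qquad r_t=G'^\top a_t .$$

Consider a family whose cardinality has logarithm $\lesssim f$. Suppose each member consists of some $A\in\mathcal A_f$ and of sets $V_t\subset\mathbb R^D$ of at most $n$ vectors, none depending on $G'$. Then
$$\mathbb E_{G'}\max\frac1\ell\sum_t\max_{b\in V_t}|b^\top r_t|\lesssim\kappa,\qquad \kappa=\max\Big(\frac1\ell\sum_t\max_{b\in V_t}|b|^2\Big)^{1/2},\tag{S2.2}$$
where the outer maxima run over the family. Indeed, each member has mean $\lesssim\kappa$ and Lipschitz constant at most $\kappa\|A\|/\sqrt\ell\lesssim\kappa/\sqrt f$. So (F1) applies.

*Step 2: Norms and entries.* Let $A\in\mathcal A_f$ and $A'\in\mathcal A_{f'}$ with $f'\le f$. By (F1) and (S2.1), $\mathbb E\max_{A'}\|A'G\|_F\lesssim\sqrt{\ell D}$. Apply (F4), and then (S2.2) with $V_t=\{G^\top a_t'/\sqrt D\}$. This gives
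$$\mathbb E\max_{A,A'}\frac1\ell\sum_t|a_t'^\top\Omega_1a_t|\lesssim1 .$$
For the original matrix, $\widehat\sigma^2-|a_t|^2=D^{-1/2}a_t^\top\Omega_1a_t$. Summing over pairs of pieces and using Markov's inequality proves (i).

Taking instead $V_t=\{b_0,\dots,b_{m-1}\}$ gives
$$\mathbb E\max_{A\in\mathcal A_f}\frac1\ell\sum_t\max_j|Y^i_{jt}(A)|\lesssim1 .$$
Call $t$ *tame* if $\max_j|Y^i_{jt}|\le\Lambda$ for every $i$ and every piece of the given matrix. Take $\Lambda$ to be a large power of $\log n$. Then, with probability tending to one, every matrix in $\mathcal H_\ell$ has at most $\ell/\log^5n$ rows that are not tame.

*Step 3: Operator norms.* For an $m\times\ell$ matrix $M$, let $S(M)$ have entry $M_{jt}$ in position $(j+t,t)$ and zeros elsewhere. Consider a deterministic family of pairs $(w,A)$, with $w\in[-1,1]^{m\times\ell}$ and $A\in\mathcal A_f$, whose cardinality has logarithm $\lesssim f$. We claim that
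$$\mathbb E\max\|w\circ Y^i(A)\|\lesssim\sqrt{n\ell}\,(D^{-1/2}+f^{-1/2}),\tag{S2.3}$$
$$\mathbb E\max\|S(w\circ Y^i(A))\|\lesssim\sqrt{n\ell/D}+\sqrt n .\tag{S2.4}$$

Apply (F4), and note that both norms are bounded by the Frobenius norm. Given $G$, their Lipschitz constant in $G'$ is at most $\|U^\top G\|\|A\|/\sqrt D$. The corresponding deviation term in (F1) has expectation $\lesssim\sqrt{n\ell/D}$.

The mean over $G'$ is Lipschitz in $G$. By (F2), its constant is at most
$$\|U\|\,\mathbb E\|AG'\|/\sqrt D\lesssim\sqrt{\ell/D}+\sqrt{\ell/f}.$$
A second use of (F1) again costs $\lesssim\sqrt{n\ell/D}$, since $f\le4n$ and $D\le n$.

It remains to bound the mean for a single pair. Since $U^\top U\preceq\|U\|^2I$, Jensen's inequality lets us replace the $b_j$ by independent $N(0,\|U\|^2I/D)$ vectors. Condition on $G'$, and let $M=w\circ(b_j^\top r_t)_{j,t}$. Its rows are independent, so
$$\|\mathbb EMM^\top\|\lesssim\|AG'\|_F^2/D,\qquad \|\mathbb EM^\top M\|\lesssim m\|AG'\|^2/D .$$
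Now (F2) and (F3) give (S2.3).

In $S(M)$, distinct entries of any row or column involve distinct $b_j$. Both variance matrices are therefore diagonal, with entries $\lesssim n\max_t|r_t|^2/D$. Then (F3) gives (S2.4).

*Step 4: Products of noise terms.* Take pieces $A_i\in\mathcal A_{f_i}$ for $i\le a$, where $a\ge2$. By symmetry, assume $f_1\ge f_2\ge\dots\ge f_a$. Let $\bar Y^i$ be $Y^i(A_i)$ after setting to zero every column that has an entry larger than $\Lambda$ in absolute value. Put $w=\bar Y^2\circ\dots\circ\bar Y^a$.

The entries of $w$ are $\lesssim1$, and the logarithm of the number of possible $w$ is $\lesssim f_2$. Setting columns to zero cannot increase an operator norm. So (S2.3), applied to $Y^2$ given the later factors, yields
$$\sqrt{f_2}\ \mathbb E\max\|w\|\lesssim\sqrt{n\ell}\,\sqrt{n/D}\le\sqrt{n\ell D}.$$
The last inequality uses $D^2\ge n$. By (F1), for an independent $G$,
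$$\mathbb E\max_w\|G^\top Uw\|_F\lesssim\sqrt{Dm\ell}+\sqrt{f_2}\ \mathbb E\max\|w\|\lesssim\sqrt{n\ell D}.$$
Condition on $G_2,\dots,G_a$, apply (F4) to $\Omega_1$, and use (S2.2) with $V_t=\{m^{-1}\sum_jw_{jt}b_j\}$. Here $\kappa=\max_w\|G^\top Uw\|_F/(m\sqrt{\ell D})$. Hence
$$\mathbb E\max\frac1\ell\sum_t\Big|\frac1m\sum_jw_{jt}Y^1_{jt}(A_1)\Big|\lesssim n^{-1/2}.\tag{S2.5}$$

*Step 5: Completion.* The number of choices of $\ell$ and of levels is $\lesssim1$. By Markov's inequality, the bounds above hold simultaneously with probability tending to one, after enlarging the logarithmic factors. This includes (S2.4) for a factor of highest level, with $w$ the product of the other truncated factors and with conditioning on those factors.

For $A\in\mathcal H_\ell$, define the sequence $\tau_l=\sqrt n\sum_iu_{0,i}v_{l+i}$. Then $|\tau|\lesssim\sqrt n$, and for $e=\sqrt n\,a_t$,
$$u_j^\top W_ie=\tau_{t+j}+\sqrt{n/D}\,Y^i_{jt}(A).$$
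Expand the product in $\widehat M_a$, and expand each $Y^i(A)$ into its pieces. We bound $\ell^{-1}$ times the sum of the absolute errors over the relevant tame rows.

By (S2.5), the terms without a factor $\tau$ contribute $\lesssim(n/D)^{a/2}n^{-1/2}$. These are the only terms in case (ii).

In case (iii), a tame row has $\max_j|\tau_{t+j}|\lesssim\sqrt{n/D}$. Let $\bar\tau$ be $\tau$ with the entries above this bound set to zero. For $1\le b<a$, its entrywise power satisfies
$$|\bar\tau^{a-b}|\lesssim\sqrt n\,(n/D)^{(a-b-1)/2}.$$
By (S2.4) and $\ell\ge n$, a term with $b$ noise factors contributes
$$\lesssim(n/D)^{b/2}\,\frac{\sqrt{n\ell/D}}{m\sqrt\ell}\,|\bar\tau^{a-b}|\lesssim(n/D)^{a/2}n^{-1/2}.$$
Since $a\le2k$ and $\gamma'>\gamma_k$, this is a negative power of $n$. Markov's inequality over $t$ proves (ii) and (iii). ∎

**Lemma 5.** *With probability tending to one, the following hold uniformly over all real sequences.*

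*(i) For all but $o(n)$ times $t<n$, $\widehat\sigma^2(\epsilon^{(t)})=\{1+o(1)\}E_t/n$. This holds for any $\gamma'\in(0,1)$.*

*(ii) $n^{-1}\sum_{t<n}\phi(\epsilon^{(t)})\le\alpha'+o(1)$.*

**Proof of Lemma 5:** Work on the event of Lemma 4, with $\max_i\|G_i\|\le3\sqrt n$. Times with $E_t=0$ satisfy (i) and have $\phi=0$. The other windows may have very different norms, so we first group them.

*Step 1: Plateaus.* The sequence $s_t=\max(E_t^-,E_t^+)$ lies in $[E_t/2,E_t]$. It consists of a nonincreasing part followed by a nondecreasing part. Divide each part into *plateaus*, the maximal intervals on which the level $\lfloor\log_2s_t\rfloor$ is constant and finite. For a plateau $I$, let $I^*$ be its union with the plateaus of the same part whose level is lower by at most $\lceil12\log_2n\rceil$.

Discard $I$ if $|I|<|I^*|/\log^2n$. Each plateau lies in $O(\log n)$ of the sets $I^*$, so this removes $O(n/\log n)$ times. Also discard $I$ if $|I^*|<n/\log n$ and $I^*$ reaches the end of its part where $s_t$ is smallest. This removes at most $2n/\log n$ times.

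Call a remaining plateau *short* if $|I^*|<n/\log n$, and *long* otherwise. Since $\phi$ is scale invariant, we may rescale on each plateau separately.

*Step 2: Short plateaus.* Suppose $I$ is in the nondecreasing part; the other case is symmetric. The time $t'$ just before $I^*$ satisfies $E_{t'}\le2n^{-12}E_t$ for all $t\in I$.

Let $v$ be the restriction of $\epsilon$ to $\{t'+n+1,\dots,\max I+n\}$, scaled to norm one. For $t\in I$, the equally scaled window of $\epsilon$ differs from the window $a_t$ of $v$ by $O(n^{-6})$, and $|a_t|\ge c$. After both are multiplied by $\sqrt n$, this difference changes $\widehat\sigma^2$ and $\widehat M_2^{\,c}$ by $O(n^{-3})$.

The vector $a_t$ is supported on its last $|I^*|$ coordinates, so it vanishes on the central coordinates used in $\widehat M_2^{\,c}$. Apply Lemma 4(i) and (ii) with $|I^*|\le\ell<2|I^*|$. For all but $o(|I|)$ times in $I$, claim (i) holds and the window does not pass.

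*Step 3: Long plateaus.* Here $|I|\ge n/\log^3n$. Let $v$ be the restriction of $\epsilon$ to the union of the windows indexed by $I$, scaled to norm one. The first and last windows cover this union, so $1/8\le|a_t|^2\le1$ on $I$.

Apply Lemma 4 with $n\le\ell<2n$. Only $o(|I|)$ times are exceptional, which completes the proof of (i).

Write $e_t=\sqrt n\,a_t$, $T_t=q^\top e_t$ and $\widehat\sigma_t=\widehat\sigma(e_t)$, and define $\tau$ as in Lemma 4. The vector $q-u_0$ is a segment of $q$ of length $m$. By (S1.1) and Parseval's identity,
$$\sum_{t\in I}(T_t-\tau_t)^2\le Cm\log n .$$
Hence $|T_t-\tau_t|\le1/\log n$ for all but $O(n/\log^4n)=o(|I|)$ times.

Let $t_1$ be the first passing, nonexceptional time in $I$. Let $t_{i+1}$ be the first such time at or after $t_i+m$. The blocks $[t_i,t_i+m)$ are disjoint and cover all such times. Their total length is at most $|I|+m$. By Lemma 4(iii) and the last requirement for passing,
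$$\sum_{t_i\le t<t_i+m}Q(\tau_t/\widehat\sigma_{t_i})\le m\{\alpha'+o(1)\}.$$

The total variation of $|a_t|^2$ over $I$ is at most two. So it oscillates by more than $1/\log n$ on at most $2\log n$ blocks, whose total length is $o(|I|)$. On each other block, $\widehat\sigma_t/\widehat\sigma_{t_i}=1+o(1)$ at the nonexceptional times in $I$.

The function $\min(1,Q)$ is Lipschitz and equals one outside a compact set. Since $Q\ge0$, it follows that
$$\sum_{t\in I:\ e_t\text{ passes}}\min\{1,Q(T_t/\widehat\sigma_t)\}\le\{\alpha'+o(1)\}|I| .$$

Finally, Lemma 3 and claim (i) show that $|q^\top\epsilon^{(t)}|>\widehat\sigma(\epsilon^{(t)})\log n$ at only $o(n)$ times. Summing over the plateaus proves (ii). ∎

**Proof of Theorem 3:** *Coverage.* On the event of Lemma 5 and for large $n$, every stationary process satisfies
$$\mathbb E\phi(y-\beta_1x)=\mathbb E\phi(\epsilon^{(0)})=\mathbb E\,\frac1n\sum_{t<n}\phi(\epsilon^{(t)})\le\alpha .$$

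*Length.* The expected length divided by $s$ equals $\mathbb E\int\{1-\phi(\epsilon+hq)\}\,dh$. The function $\widehat\sigma$ is a seminorm, and $\widehat\sigma(q)\le2/\sqrt n$ with probability tending to one. On that event, the integrand vanishes unless
$$|h|\le h_*:=2|q^\top\epsilon|+2\widehat\sigma(\epsilon)\log n .$$
Averaging over $(\epsilon,\mathbf G)$ gives $\mathbb Eh_*^2\le C\log^2n$. So the range $|h|>\log^3n$ contributes $o_{\mathbb P}(1)$.

Fix $|h|\le\log^3n$, and put $e=\epsilon+hq$ and $\tau_j=u_j^\top e$. The covariance matrix of $U^\top\epsilon$ has norm $\lesssim1$. Its diagonal entries are equal, and they tend to one by Lemma 1(ii). Also $|hU^\top q|\lesssim1$.

Gaussian tail bounds and the Gaussian Poincaré inequality now show that, outside an event of probability $O(n^{-c})$,
$$|e|^2/n=1+o(1),\qquad \max_j|\tau_j|\lesssim1,\qquad m^{-1}\sum_j\tau_j^a=\mathbb E\zeta^a+o(1)\quad(a\le2k).$$

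Given $e$, the factors $u_j^\top W_ie$ are independent across $i$. They have means $\tau_j$ and covariances
$$(\tau_j\tau_{j'}+|e|^2u_j^\top u_{j'})/D .$$
Every positive integer entrywise power of $U^\top U$ has norm at most $\|U\|^2$, by Schur's product theorem. Hence $\widehat M_a$ has conditional mean $m^{-1}\sum_j\tau_j^a$ and conditional variance $\lesssim(n/D)^a/m+1/D$. The same argument applies to $\widehat M_2^{\,c}$. Bernstein's inequality controls $\widehat\sigma$ and $\max_j|u_j^\top W_1e|$.

Therefore, uniformly in $h$, the vector $e$ passes and has $\widehat\sigma=1+o(1)$ with probability $1-O(n^{-c})$. Failures contribute $o(1)$ to the mean of the integral. Successes contribute at most
$$\int\sup_{|\sigma-1|\le o(1)}\{1-Q(\tau/\sigma)\}_+\,d\tau=\int(1-Q)_++o(1).$$
This proves the length bound. To obtain $L_k$, choose a nearly optimal $Q$ and multiply it by a constant slightly below one.

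*Part (ii).* Take $0<\gamma'<\gamma$, and reject when $|q^\top e|>C_1\widehat\sigma\sqrt{\log n}$. By Lemmas 3 and 5(i), the rejection frequency over $t<n$ is at most $C/C_1^2+o(1)$ for every sequence. This is below $\alpha$ for large $C_1$. The argument for $h_*$ bounds the expected length by $Cs\sqrt{\log n}$. ∎

## S3 Proof of Theorem 4

Let $R$ be an orthonormal basis of $\mathcal R$. The first lemma is a Hunt–Stein reduction.

**Lemma 6.** *Fix $X$, and let $\lambda>\mathcal L(X)$. There is $\bar\chi:\mathbb R\to[0,1]$ with $\int\bar\chi\le\lambda$ and the following property. Suppose a stationary error law has a density on $\mathbb R^n$, and that the law of $(q^\top\epsilon,R^\top\epsilon)$ is within total variation distance $\delta$ of $\mu\otimes N(0,I_d)$. Then $\int\bar\chi\,d\mu\ge1-\alpha-\delta$.*

**Proof of Lemma 6:** Take an honest $\chi$ whose normalized expected length is at most $\lambda$. Let $\chi_N(e)$ be the average of $\chi(X\beta+e,\beta_1)$ over $\beta\in[-N,N]^p$. Take a weak* subsequential limit as $N\to\infty$.

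A fixed translation of the cube changes the average by $O(1/N)$. Hence the limit is invariant under translations along the columns of $Z$, and equals some function $\chi_*(q^\top e,R^\top e)$ almost everywhere. Its expectation is at least $1-\alpha$ under every stationary law with a density.

For the same reason, $\mathbb E\chi_*(q^\top\zeta+h/s,R^\top\zeta)$ is the limit of the averages of $\mathbb E\chi(X\beta+\zeta,\beta_1-h)$. Put $\bar\chi(\tau)=\mathbb E\chi_*(\tau,R^\top\zeta)$. Integration over $h$ and Fatou's lemma give $\int\bar\chi\le\lambda$. The last claim follows from $0\le\chi_*\le1$. ∎

The next lemma is used to show that a random projection hides the first unmatched moment.

**Lemma 7.** *Let $K\ge4$ be even. Let $\xi\in\mathbb R^n$ have i.i.d. entries from a fixed sub-Gaussian law with bounded density, whose first $K-1$ moments are standard normal. Put $\mathcal B=\{|\xi|^2\le n+n^{2/3}\}$. Let $V$ be a uniform $n\times r$ orthonormal frame, where $3\le r\le n^{1-1/K}$. Let $f_V$ be the density of $V^\top\xi$ given $V$ and $\mathcal B$, and let $\varphi_r$ be the standard normal density. Then, for large $n$,*
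$$\mathbb E\int f_V^2/\varphi_r\le n^C .$$

**Proof of Lemma 7:** *Step 1: A two-copy formula.* Let $\xi'$ be an independent copy of $\xi$, and put $\Delta=\xi-\xi'$. Let $h$ be the norm of the projection of $(\xi+\xi')/2$ on $\Delta^\perp$.

For fixed $\xi,\xi'$, the density of $V^\top\Delta$ is largest at zero, where it is a constant multiple of $|\Delta|^{-r}$. Given $V^\top\Delta=0$, the frame is uniform in $\Delta^\perp$. Then $|V^\top\xi|^2=h^2B$, with $B\sim\mathrm{Beta}(r/2,(n-1-r)/2)$.

Set $v=B/2$, and use the fact that $|\Delta|^{-r}$ is proportional to $\int_0^\infty u^{r/2-1}e^{-u|\Delta|^2/4}du$. This gives
$$\mathbb P(\mathcal B)^2\,\mathbb E\int\frac{f_V^2}{\varphi_r}=c_{n,r}\int_0^\infty\!\!\int_0^{1/2}(uv)^{r/2-1}(1-2v)^{(n-r-3)/2}\,\mathbb E\big[1_{\mathcal B}1_{\mathcal B'}e^{-u|\Delta|^2/4+vh^2}\big]\,dv\,du,\tag{S3.1}$$
where $\mathcal B'$ is the same event for $\xi'$, and $c_{n,r}$ does not depend on the law of $\xi$.

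To justify the conditioning, first replace the point mass at zero by the uniform density on a small ball. Dominated convergence applies as the ball shrinks. Indeed, the restricted law has bounded density and compact support, and $|\Delta|^{-r}$ is locally integrable. By monotone convergence, (S3.1) also holds without the restriction to $\mathcal B$.

Since $h^2\le|\xi+\xi'|^2/4$, the inner expectation is at most $\psi(u,v)^n$, where
$$\psi(u,v)=\mathbb E\exp\Big\{-\frac{u-v}4(\xi_1^2+\xi_1'^2)+\frac{u+v}2\,\xi_1\xi_1'\Big\}.$$

*Step 2: The normalizing constant.* For standard normal entries, $\psi$ equals $\psi_0=\{(1+u)(1-v)\}^{-1/2}$. In that case, without the restriction to $\mathcal B$, the left side of (S3.1) is one and the inner expectation is $\psi_0^n\sqrt{1-v}$.

Put $\eta=(r-2)/n$ and
$$g(u,v)=\eta\log(uv)+(1-\eta)\log(1-2v)-\log(1+u)-\log(1-v).$$
The weight in (S3.1), multiplied by $\psi_0^n$, is $e^{ng/2}(1-2v)^{-5/2}$. With $u_*=\eta/(1-\eta)$ and $v_*=\eta/(1+\eta)$,
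$$\partial_ug=\frac{(1-\eta)(u_*-u)}{u(1+u)},\qquad \partial_vg=\frac{(1+\eta)(v_*-v)}{v(1-v)(1-2v)}.\tag{S3.2}$$
Let $g_*=g(u_*,v_*)$. Restrict the Gaussian integral to a square of side $n^{-2}$ at $(u_*,v_*)$. This shows that
$$c_{n,r}\le Cn^4e^{-ng_*/2}\le e^{Cr\log n}=e^{o(n)} .\tag{S3.3}$$

*Step 3: The region near the origin.* Both $\psi$ and $\psi_0$ are analytic near zero. The coefficient of $(u-v)^i(u+v)^j$ involves only moments of order at most $2i+j$. Moment matching therefore gives
$$|\log(\psi/\psi_0)|\le C\{|u-v|^{K/2}+(u+v)^K\}\le C(\eta^K+\rho^2),$$
where $\rho^2=(u-u_*)^2+(v-v_*)^2$. The last step uses $K\ge4$ and $u_*-v_*=O(\eta^2)$.

On $(0,\bar u]^2$, (S3.2) gives $g\le g_*-\rho^2/(8\bar u)$. Choose the constant $\bar u$ small enough that this absorbs the term $C\rho^2$. By (S3.3), the square contributes at most $Cn^4e^{Cn\eta^K}\le Cn^4$.

*Step 4: The remaining regions.* The function $\psi$ decreases in $u$ and increases in $v$. Choose a small $\bar v\in(0,\bar u]$ such that $\psi(\bar u,\bar v)<1$. The bounded density and the Cauchy–Schwarz inequality give $\psi(u,v)\le Cu^{-1/4}$ for $v\le\bar v$. So for $u>\bar u$ and $v\le\bar v$,
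$$\psi(u,v)^n\le C^ru^{-r}\psi(\bar u,\bar v)^{n-4r}.$$
By (S3.3), this region contributes at most $e^{-cn}$.

For $v>\bar v$, use $h^2\le n+n^{2/3}$ on $\mathcal B\cap\mathcal B'$, and $\frac12\log(1-2v)\le-v-v^2$. Together these give
$$e^{vh^2}(1-2v)^{(n-r-3)/2}\le e^{-cn}.$$
Also $\int_0^\infty u^{r/2-1}\psi(u,0)^n\,du\le C^r$. So this region is negligible as well. Since $\mathbb P(\mathcal B)\to1$, the lemma follows. ∎

**Proof of Theorem 4(i):** Fix $\nu\in\mathcal M_k$, and let $\mu$ be the corresponding law in $\mathcal N_{k,\varrho}$. Let $\xi^0\in\mathbb R^n$ have i.i.d. entries with law $\nu$. With $H$ from Lemma 1 and an independent $\zeta$, put
$$\theta=\varrho/\varrho_0,\qquad \xi=\theta\xi^0+\sqrt{1-\theta^2}\,\zeta,\qquad \epsilon=H\xi .$$
The vector $\epsilon$ has a density and identity covariance. Its law is invariant under cyclic shifts, so its periodic extension is stationary. By symmetry, the entries of $\xi$ satisfy the assumptions of Lemma 7 with $K=2k+2$.

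Condition on $q$, and put $T=q^{+\top}\xi^0$. Then
$$q^\top\epsilon=\theta T+\sqrt{1-\theta^2}\,q^{+\top}\zeta .\tag{S3.4}$$
Given the design, the last term is independent of $(T,R^\top\epsilon)$. By Lemma 1(iii) and Lindeberg's theorem, $T$ converges in law to $\varrho_0\xi_1^0+\sqrt{1-\varrho_0^2}\,\zeta_1$. Because of the Gaussian term in (S3.4), the law of $q^\top\epsilon$ converges to $\mu$ in total variation.

It remains to show that the residuals are nearly standard normal and nearly independent of $T$. Let $\bar T$ be $T$ clipped to $[-n,n]$ and rounded to a multiple of $1/n$. Its entropy is $O(\log n)$.

Put $J=\lceil\log^2n\rceil$ and $r=Jd+1$. Since $\gamma<\gamma_{k+1}$, Lemma 7 applies to a uniform $n\times r$ frame $V$. The intersection of its span with $(q^+)^\perp$ is a uniform $Jd$-dimensional subspace of $(q^+)^\perp$. Split a uniform orthonormal basis of this intersection into frames $R_1,\dots,R_J$ with $d$ columns each. Each spans a space with the same law as $H^\top\mathcal R$.

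Work under the law conditioned on $\mathcal B$, with the frames fixed. Let $\mathcal D(\cdot\mid\bar T)$ denote the Kullback–Leibler divergence of a conditional law from the standard normal law, averaged over $\bar T$. Superadditivity for a product reference law, data processing and the chain rule give
$$\sum_{i=1}^J\mathcal D(R_i^\top\xi\mid\bar T)\le\mathcal D(V^\top\xi\mid\bar T)\le\log\int f_V^2/\varphi_r+C\log n .$$
Average over the frames. By symmetry, Jensen's inequality and Lemma 7,
$$\mathbb E\,\mathcal D(R_1^\top\xi\mid\bar T)\le C\log n/J\to0 .$$
By Pinsker's inequality, $(\bar T,R^\top\epsilon)$ is within total variation distance $o_{\mathbb P}(1)$ of $\operatorname{law}(\bar T)\otimes N(0,I_d)$. Removing the conditioning on $\mathcal B$ costs $o(1)$. Replacing $\bar T$ by $T$ in (S3.4) also costs $o(1)$, because of the independent Gaussian term.

Thus $(q^\top\epsilon,R^\top\epsilon)$ is within total variation distance $o_{\mathbb P}(1)$ of $\mu\otimes N(0,I_d)$.

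Now fix $\lambda<L_k(\varrho)$, and apply this to the finitely many laws in Lemma 2(iii). With probability tending to one, Lemma 6 rules out $\mathcal L(X)<\lambda$. ∎

**Proof of Theorem 4(ii):** Put $J=\lceil d\sqrt n\rceil$, so that $d^2=o(J)$ and $J=o(n)$. Choose the $J$ Fourier frequencies in $(0,\pi)$ at which $|\widehat q|$ is largest. Let $F$ be the projection on the corresponding $2J$ sine and cosine vectors. Take $\epsilon\sim N(0,\Gamma)$, where
$$\Gamma=\tfrac12I+\tfrac n{4J}F .$$
This matrix is circulant and positive definite, so $\epsilon$ has a density and a stationary extension.

Write $q=\zeta/|\zeta|$. The squared projections of $\zeta$ on the frequency pairs are i.i.d. $\chi_2^2$. Each exceeds $\log(n/J)$ with probability $\sqrt{J/n}$, so more than $J$ of them do so with probability tending to one. On that event, and when $|\zeta|^2\le2n$,
$$\sigma_q^2:=q^\top\Gamma q\ge c\log(n/d^2).$$

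The matrix $\Gamma-I$ has trace zero, and $\|\Gamma-I\|_F^2\le n^2/J$. For columns $v,v'$ of a uniform frame, equal or distinct,
$$\mathbb E\{v^\top(\Gamma-I)v'\}^2\le C\|\Gamma-I\|_F^2/n^2 .$$
Represent $\mathcal R$ as the intersection of $q^\perp$ with an independent uniform $(d+1)$-dimensional subspace. Given $q$, we obtain
$$\mathbb E\|R^\top\Gamma R-I\|_F^2\le Cd^2/J,\qquad \mathbb E|R^\top\Gamma q|^2/\sigma_q^2\le d\|\Gamma\|/(n-1)\le Cd/J .$$
So the covariance of $(q^\top\epsilon/\sigma_q,R^\top\epsilon)$ is within $o_{\mathbb P}(1)$ of the identity in Frobenius norm. By Pinsker's inequality, $(q^\top\epsilon,R^\top\epsilon)$ is within total variation distance $o_{\mathbb P}(1)$ of $N(0,\sigma_q^2)\otimes N(0,I_d)$.

The first factor has density at most $(2\pi\sigma_q^2)^{-1/2}$. Lemma 6 therefore gives
$$\mathcal L(X)\ge\{1-\alpha-o_{\mathbb P}(1)\}\sqrt{2\pi}\,\sigma_q .\qquad∎$$

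## S4 Proof of Theorems 1 and 2

Applied to Gaussian white noise, Lemma 6 and the Neyman–Pearson lemma give $\mathcal L(X)\ge2z$ for every design. If $\log d/\log n\to1$, Theorem 3(i) applies for every fixed $k$. Lemma 2(ii) then gives $\mathcal L(X)\to2z$ in probability.

Otherwise, $d\le n^\gamma$ along a subsequence, for some $\gamma<1$. Choose $k$ with $\gamma<\gamma_{k+1}$. Along that subsequence, Theorem 4(i) gives $\mathcal L(X)\ge L_k(1/2)-o_{\mathbb P}(1)$, and $L_k(1/2)>2z$. This proves the equivalence under both conditions.

For $\gamma\in(\gamma_k,\gamma_{k+1})$, combine Theorems 3(i) and 4(i). Take $c_k=L_k(1/2)-2z$, and let $\varrho\uparrow\varrho_0$ in the inequality $L_k(\varrho)\ge\varrho L_k$. This proves Theorem 1(ii) and the limit in Theorem 2. The sequence $L_k$ takes infinitely many values because it tends to $2z$ without reaching it. Finally, Theorem 1(iii) follows from Theorems 3(ii) and 4(ii). ∎

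## Bibliography

Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association*, 113:1350–1361.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics*, 12:793–815.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*.

Dobriban, E. and Su, W. J. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *The Annals of Statistics*, 52.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

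Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67:1877–1904.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika*, 108:397–412.

Liu, Z., Jia, S., and Guo, X. (in press). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*. doi:10.5705/ss.202025.0335.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32:261–358.

Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

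Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *IEEE International Symposium on Information Theory*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230.

Wen, K., Wang, T., and Wang, Y. (2025). Residual permutation test for regression coefficient testing. *The Annals of Statistics*, 53.

Yuan, P. and Guo, X. (2022). High-dimensional inference for linear model with correlated errors. *Metrika*, 85:21–52.
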